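\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{\bf A Sharp Weight Threshold for Worst-Case Convergence\\ over Signed Random Networks with Independent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the state-reversion model on $n$ nodes, positive and negative recommendations receive weights $\alpha$ and $\beta$. Shi, Proutiere, Johansson, Baras and Johansson proved that the states converge almost surely if $\alpha+\beta\le 1/(n-1)$. They assume uniform joint strong connectivity, sampling probabilities bounded away from zero, and constant attention probabilities in $(0,1)$. We keep these assumptions and determine how large the weights may be when arcs are sampled independently with probability at most $p^\ast<1$ and in-degrees are at most $\Delta$, where $\Delta\ge2$. The states converge almost surely whenever
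\[
\max\{\alpha,\beta\}\le \frac{1}{1+(\Delta-1)p^\ast},
\]
although self-weights may then be negative and single updates may be expansive. For every $n\ge\Delta+3$ the bound is exact: if it fails and $\alpha,\beta\notin\{1,1/2,\dots,1/\Delta\}$, there is a periodic environment in which the state diverges exponentially with probability one, from almost every initial value. For dependent arcs and time-varying attentions, we prove convergence when the expected interactions are approximately reciprocal and a conditional mean of the total weight used by a node is uniformly below one. This result contains the original theorem.
\end{abstract}

{\bf Keywords.} Signed networks, Random graphs, Consensus dynamics, Step size, Lyapunov exponents

\section{Introduction}

\subsection{Motivation}

A signed graph records which members of a network trust each other and which do not. In Altafini's model \cite{altafini}, a node moves towards the state of a friend and towards the opposite of the state of an enemy. Shi, Proutiere, Johansson, Baras and Johansson \cite{shi,shiJ} placed this rule in a random and changing environment, and called the result the state-reversion, or state-flipping, model. Their main convergence result \cite[Theorem 1]{shi} holds for arbitrarily changing signs, but it requires the two weights to satisfy $\alpha+\beta\le1/(n-1)$. In a large network this forces every interaction to be weak, even if a node rarely hears more than a few others at once.

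The connectivity needed for convergence is now well understood. Deterministic switching signed graphs are treated in \cite{meng,liu}, and under reciprocity conditions in \cite{rai}. A lifting \cite{hendrickx} turns signed dynamics into ordinary averaging on twice as many nodes. For random averaging, Touri and Nedi\'c \cite{touri} proved convergence under an aperiodicity condition whenever the expected chain has a uniformly positive absolute probability sequence. Parasnis, Franceschetti and Touri \cite{parasnis} characterized this property, for strongly aperiodic chains, by approximate reciprocity. In all these results, each update is a convex combination of the values $\pm s_j$. If $\Delta$ arcs of the heavier sign can reach a node in the same slot, this requires $\max\{\alpha,\beta\}\le1/\Delta$, however unlikely that event is.

Weights outside the convex range have been studied for unsigned networks whose links are i.i.d.\ or Markovian in time \cite{kar,jakovetic,wu}. These works use second-moment criteria attached to a fixed law, and \cite{wu} also gives separate sufficient conditions for almost sure divergence. We ask which weights guarantee almost sure convergence when the graphs, the signs and the sampling laws may all change with time.

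\subsection{Contribution}

We work under the sampling, connectivity and attention assumptions of \cite[Theorem 1]{shi}. Suppose in addition that arcs are sampled independently with probability at most $p^\ast<1$, and that in-degrees are at most $\Delta$, where $\Delta\ge2$. Put
\begin{equation}\label{eq:gc}
g:=\max\{\alpha,\beta\},\qquad g_c:=\frac1{1+(\Delta-1)p^\ast}.
\end{equation}
We prove almost sure convergence for $g\le g_c$, equality included (Theorem \ref{thm:conv}). For example, with $\Delta=n-1$ and $p^\ast=c/n$, both weights may be as large as $1/(1+c)$. The earlier bounds are of order $1/n$.

We then show that $g_c$ cannot be increased, for any $p^\ast$ and any $n\ge\Delta+3$. If $g>g_c$ and $\alpha,\beta\notin\{1,1/2,\dots,1/\Delta\}$, a suitable periodic environment with fixed signs produces almost sure exponential divergence from almost every initial state (Theorem \ref{thm:div}). This is the harder direction, because growth of second moments does not in general imply growth of typical trajectories. For the exceptional weights, and for $n=\Delta+1$ or $\Delta+2$, we prove sharpness only in the mean-square sense (Proposition \ref{prop:ms}).

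We also allow arbitrary dependence among the arcs of a slot, together with time-varying attentions. Convergence then holds if the expected interactions are approximately reciprocal and the load of Definition \ref{def:load} is less than one (Theorem \ref{thm:load}). This contains \cite[Theorem 1]{shi}.

Several tools come from earlier work. The time-varying quadratic Lyapunov function is that of \cite{touri}. Our load condition has the form of the strong aperiodicity condition of \cite{touri}, where it is imposed on stochastic matrices. The use of a limiting distribution with finitely many atoms is in the spirit of Blackwell \cite{blackwell} and Sonin \cite{sonin}. The logarithmic Lyapunov function in the divergence proof follows the approach of Khasminskii \cite{khas}.

\subsection{Paper Organization}

Section 2 describes the model. Section 3 states and proves the convergence results, and Section 4 does the same for divergence. Section 5 lists the cases that remain open.

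\subsection*{Graph Theory, Notations and Terminologies}

Digraphs have node set $\mathcal V=\{1,\dots,n\}$, $n\ge3$, and no loops. The arc $(j,i)$ has tail $j$ and head $i$. A digraph is strongly connected if it has a directed path between every ordered pair of nodes. Signs are identified with $\pm1$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $e_i$ for the standard basis vectors. A matrix is stochastic if it is nonnegative with unit row sums. The binomial law is denoted by $\mathrm{Bin}(m,p)$. The letters $c$ and $C$ denote positive constants that may change from line to line. For the standard martingale theorems we refer to \cite{durrett}.

\section{Network Dynamics and Node Updates}

This section recalls the state-reversion model of \cite{shi}.

\subsection{Dynamic Signed Graphs}

A deterministic signed digraph $\mathcal G_t=(\mathcal V,\mathcal E_t)$ is given for each slot $t=0,1,\dots$. The sign of $(j,i)\in\mathcal E_t$ is $\sigma_{ji}(t)$. Positive arcs have weight $\alpha>0$ and negative arcs have weight $\beta>0$. The sequence is {\it sign consistent} if no arc appears with both signs.

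\subsection{Random Interactions}

In slot $t$ a random set $E_t\subseteq\mathcal E_t$ is sampled. The attentions paid to positive and negative arcs are Bernoulli variables $B_t$ and $D_t$, with means $b_t$ and $d_t$. All the variables $E_t,B_t,D_t$, $t\ge0$, are mutually independent. An {\it environment} consists of the signed graphs $\mathcal G_t$ and the laws of the sets $E_t$.

An arc of $E_t$ is {\it active} if it is positive and $B_t=1$, or negative and $D_t=1$. The $\sigma$-algebra generated by the slots before $t$ is $\F_t$.

\begin{defn}
A signed arc $(j,i,\sigma)$ is persistent if $\sum_t\PP\big((j,i)\text{ is active in slot $t$ with sign }\sigma\big)=\infty$. A vector $z\in\R^n$ is compatible if $z_i=\sigma z_j$ for every persistent $(j,i,\sigma)$.
\end{defn}

\subsection{Node Updates}

Let $a_{ij}(t)$ be the weight of $(j,i)$ if this arc is active in slot $t$, and zero otherwise. Put $u_{ij}(t)=\sigma_{ji}(t)s_j(t)-s_i(t)$ for $(j,i)\in\mathcal E_t$, and $u_{ij}(t)=0$ otherwise. Starting from a deterministic $s(0)\in\R^n$, the states evolve by
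\begin{equation}\label{eq:model}
s_i(t+1)=s_i(t)+\sum_j a_{ij}(t)u_{ij}(t).
\end{equation}
The total weight used by node $i$ is $Y_i(t)=\sum_ja_{ij}(t)$. Its self-weight $1-Y_i(t)$ is allowed to be negative. We write $\bar a_{ij}(t)=\E a_{ij}(t)$, and let $\bar A(t)$ be the matrix with off-diagonal entries $\bar a_{ij}(t)$ and unit row sums.

\begin{defn}\label{def:load}
The load is
\[
\Lambda:=\sup\ \E\big\{Y_i(t)\,\big|\,(j,i)\text{ is active in slot }t\big\}.
\]
The supremum is over all $t,i,j$ for which the conditioning event has positive probability, and $\sup\emptyset=0$.
\end{defn}

\section{Convergence up to the Threshold}

\subsection{Main Results}

The first two assumptions are A1 and A2 of \cite{shi}. The third is A6 of \cite{shi} together with a degree bound. Throughout the paper, $\Delta\ge2$ and $p^\ast\in(0,1)$ are fixed parameters, whereas $p_\ast$ and $K$ may depend on the environment.

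\medskip
\noindent{\bf A1.} For some $p_\ast>0$ and all $t$, each arc of $\mathcal E_t$ belongs to $E_t$ with probability at least $p_\ast$.

\noindent{\bf A2.} For some integer $K\ge1$, the union of any $K$ consecutive graphs $\mathcal G_t$ is strongly connected.

\noindent{\bf A3.} For all $t$, the in-degrees of $\mathcal G_t$ are at most $\Delta$, and its arcs are placed in $E_t$ independently, each with probability at most $p^\ast$.

\begin{thm}\label{thm:conv}
Let A1--A3 hold, let $b_t\equiv b$ and $d_t\equiv d$ with $b,d\in(0,1)$, and suppose that
\[
\max\{\alpha,\beta\}\le\frac1{1+(\Delta-1)p^\ast}.
\]
Then, for every initial state, $\sup_t\E|s(t)|^2<\infty$ and $s(t)$ converges almost surely to a compatible vector.
\end{thm}

The next result requires neither independent arcs nor constant attentions. Its connectivity assumption is the approximate reciprocity of \cite{parasnis}, applied to the expected weights.

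\medskip
\noindent{\bf A4.} There is a constant $M$ such that, for all $S\subset\mathcal V$ and all $t_0\le t_1$,
\[
\sum_{t=t_0}^{t_1}\ \sum_{i\in S,\,j\notin S}\bar a_{ij}(t)\le M\Big(1+\sum_{t=t_0}^{t_1}\ \sum_{i\in S,\,j\notin S}\bar a_{ji}(t)\Big).
\]

\begin{thm}\label{thm:load}
Let A4 hold and let $\Lambda<1$. Then, for every initial state, $s(t)$ converges almost surely and in mean square to a compatible vector.
\end{thm}

\begin{remark}\label{rem:contains}
With constant $b,d\in(0,1)$, A1 and A2 imply A4. Indeed, any $K$ consecutive slots contribute at least $p_\ast\min\{\alpha b,\beta d\}$ and at most $Kn^2g$ to the sum across a nontrivial cut, in either direction. Moreover, $\alpha+\beta\le1/(n-1)$ gives $\Lambda\le(n-1)g<1$. Thus Theorem \ref{thm:load} contains \cite[Theorem 1]{shi}.
\end{remark}

The alternative between polarization and decay to zero, found in \cite{altafini} and \cite[Theorem 2]{shi}, extends to the larger weights.

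\begin{cor}\label{cor:limits}
Let A1 and A2 hold with constant $b,d\in(0,1)$. Suppose that $\Lambda<1$, or that A3 holds and $g\le g_c$. If some $\chi\in\{-1,1\}^n$ is compatible, then $s(t)\to y\chi$ almost surely for a real random variable $y$. Otherwise $s(t)\to0$ almost surely.
\end{cor}

\subsection{Supporting Lemmas}

The quantity $\max_i|s_i(t)|$, on which the analysis of \cite{shi} rests, need not be monotone in our range. We use the following inequality instead.

\begin{lem}\label{lem:energy}
If $\Lambda\le1$, then $\bar A(t)$ is stochastic, its diagonal entries are at least $1-\Lambda$, and
\[
\E\{s_i(t+1)^2\mid\F_t\}\le\sum_j\bar A_{ij}(t)s_j(t)^2-(1-\Lambda)\sum_j\bar a_{ij}(t)u_{ij}(t)^2 .
\]
\end{lem}

\begin{proof}
We omit the argument $t$. Since $a_{ij}$ takes at most one nonzero value, $\E\{Y_ia_{ij}\}\le\Lambda\bar a_{ij}$. Summing over $j$ gives $(\E Y_i)^2\le\E Y_i^2\le\Lambda\E Y_i$. Hence $\bar A_{ii}=1-\E Y_i\ge1-\Lambda$.

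On every arc, $2s_iu_{ij}=s_j^2-s_i^2-u_{ij}^2$. By the Cauchy--Schwarz inequality, $(\sum_ja_{ij}u_{ij})^2\le Y_i\sum_ja_{ij}u_{ij}^2$. Squaring \eqref{eq:model} therefore gives, whatever the sign of $1-Y_i$,
\[
s_i(t+1)^2\le s_i^2+\sum_ja_{ij}(s_j^2-s_i^2)-\sum_j(1-Y_i)a_{ij}u_{ij}^2 .
\]
The weights of slot $t$ are independent of $\F_t$, so taking conditional expectations proves the claim.
\end{proof}

\begin{lem}\label{lem:pi}
Suppose that $\inf_{i,t}\bar A_{ii}(t)>0$. Assume either A1 and A2 with constant $b,d\in(0,1)$, or A4. Then there are probability vectors $\pi(t)$ and a constant $\pi_\ast>0$ such that
\[
\pi(t)^{\top}=\pi(t+1)^{\top}\bar A(t),\qquad \pi_i(t)\ge\pi_\ast\quad\text{for all }i,t.
\]
\end{lem}

\begin{proof}
By \cite[Theorem 1]{parasnis}, a sequence of stochastic matrices whose diagonal entries are bounded away from zero admits such vectors if and only if its entries satisfy the inequality in A4. This settles the second case.

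For the first case we recall the standard direct argument. Take limits of $n^{-1}\mathbf 1^{\top}\bar A(m)\cdots\bar A(t)$ along a diagonal subsequence $m\to\infty$. This gives probability vectors satisfying the recursion. The diagonal entries of $\bar A(t)$, and the entries corresponding to arcs of $\mathcal E_t$, are at least some $c\in(0,1)$. By A2, the set of nodes influenced by a given node grows in every window of $K$ slots until it equals $\mathcal V$. Thus all entries of a product of $(n-1)K$ consecutive matrices are at least $c^{(n-1)K}$. The recursion gives the same lower bound for $\pi_i(t)$.
\end{proof}

When both lemmas apply, define
\[
V(t)=\sum_i\pi_i(t)s_i(t)^2,\qquad R(t)=\sum_{i,j}a_{ij}(t)u_{ij}(t)^2,\qquad \bar R(t)=\E\{R(t)\mid\F_t\}.
\]
Multiplying the inequality of Lemma \ref{lem:energy} by $\pi_i(t+1)$ and summing over $i$ yields
\begin{equation}\label{eq:super}
\E\{V(t+1)\mid\F_t\}\le V(t)-\pi_\ast(1-\Lambda)\bar R(t).
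\end{equation}
Hence $V(t)$ converges almost surely to a finite limit $V_\infty$. Since $V(t)\ge\pi_\ast|s(t)|^2$, we also obtain
\begin{equation}\label{eq:bounded}
\sup_t\E|s(t)|^2<\infty,\qquad S_\infty:=\sup_t|s(t)|<\infty\quad\text{almost surely}.
\end{equation}

\subsection{Proofs of the Main Results}

Both proofs use an elementary fact. If a bounded real sequence has increments tending to zero, then its limit points form an interval. If there are only finitely many limit points, the sequence therefore converges.

\subsubsection*{Proof of Theorem \ref{thm:conv}}

Given that $(j,i)$ is active, each of the at most $\Delta-1$ other arcs entering $i$ is sampled with probability at most $p^\ast$. Thus $\Lambda\le g/g_c\le1$. Also $\E Y_i(t)\le g_c\Delta p^\ast<1$. Lemmas \ref{lem:energy} and \ref{lem:pi} apply, so $V(t)$ converges and \eqref{eq:bounded} holds. The last term in \eqref{eq:super} may vanish when $g=g_c$, so we use the fluctuations of $V$ instead.

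Let
\[
\delta(t)=\max\Big|\big((1-w)s_i(t)+w\sigma s_j(t)\big)^2-s_i(t)^2\Big|,
\]
where the maximum is over all signed arcs $(j,i,\sigma)$ appearing in $\mathcal G_t,\dots,\mathcal G_{t+K-1}$, and $w$ is the weight of the arc. We claim that $\delta(t)\to0$ almost surely.

Condition on $\F_t$, and choose a maximizing signed arc and a slot of the window in which it appears. Consider two outcomes for the window. In the first, no arc is sampled. In the second, the chosen arc is active in the chosen slot and nothing else is sampled. Each outcome has conditional probability at least
\[
q_0=p_\ast\min\{b,d\}(1-p^\ast)^{n\Delta K}.
\]
The two resulting values of $V(t+K)$ differ by at least $\pi_\ast\delta(t)$. Consequently, for every $\epsilon>0$,
\[
\PP\big(|V(t+K)-V(t)|\ge\pi_\ast\epsilon/2\ \big|\ \F_t\big)\ge q_0\,\mathbf 1\{\delta(t)\ge\epsilon\}.
\]
Apply L\'evy's conditional Borel--Cantelli lemma along each residue class modulo $K$. Since $V(t)$ converges, almost surely $\delta(t)\ge\epsilon$ only finitely often. This proves the claim.

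Fix a path on which $V(t)$ converges and $\delta(t)\to0$. Every sequence of times tending to infinity has a subsequence along which $s(t)$ tends to some $z$ and the tuple $(\mathcal G_t,\dots,\mathcal G_{t+K-1})$ is constant. Since $0<w\le g_c<1$, each signed arc $(j,i,\sigma)$ in this tuple satisfies
\[
|z_i|=|(1-w)z_i+w\sigma z_j|\le(1-w)|z_i|+w|z_j| .
\]
Thus $|z_i|\le|z_j|$. By A2, all the $|z_i|$ are equal, and their common value must be $\sqrt{V_\infty}$. If $\sigma z_j=-z_i$, the equality above becomes $|z_i|=|1-2w||z_i|$, which forces $z_i=0$. Hence $\sigma z_j=z_i$ in all cases.

It follows that $|s_i(t)|\to\sqrt{V_\infty}$ and $u_{ij}(t)\to0$ for all $i,j$. Each $s_i(t)$ has vanishing increments and at most two limit points, so it converges. A persistent signed arc appears infinitely often, so $u_{ij}(t)\to0$ also shows that the limit is compatible. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem \ref{thm:load}}

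Lemmas \ref{lem:energy} and \ref{lem:pi} apply. Summing \eqref{eq:super} gives
\begin{equation}\label{eq:finite}
\E\sum_t\big(R(t)+\bar R(t)\big)<\infty .
\end{equation}
In particular, $|s(t+1)-s(t)|^2\le ngR(t)\to0$ almost surely.

Fix an integer $k\ge1$, and put $\phi(x)=x^{2k}$ and $V_k(t)=\sum_i\pi_i(t)\phi(s_i(t))$. Since $\phi$ is even, the recursion for $\pi$ gives
\[
V_k(t)=\sum_i\pi_i(t+1)\Big[\phi(s_i)+\sum_j\bar a_{ij}\big(\phi(s_i+u_{ij})-\phi(s_i)\big)\Big],
\]
where omitted arguments equal $t$. Expand $\phi$ about $s_i$, both here and in $V_k(t+1)$. We obtain $V_k(t+1)-V_k(t)=\xi_k(t)+r_k(t)$, where
\[
\xi_k(t)=\sum_{i,j}\pi_i(t+1)\phi'(s_i)(a_{ij}-\bar a_{ij})u_{ij}.
\]
Taylor's formula and the Cauchy--Schwarz inequality give, with $C=C(k,n,g)$,
\begin{equation}\label{eq:taylor}
|r_k(t)|\le CS_\infty^{2k-2}\big(R(t)+\bar R(t)\big),\qquad
\xi_k(t)^2\le C|s(t)|^{4k-2}\big(R(t)+\bar R(t)\big).
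\end{equation}
The $\xi_k(t)$ are martingale differences, and each takes finitely many values. By \eqref{eq:bounded}--\eqref{eq:taylor}, both $\sum_t\E\{\xi_k(t)^2\mid\F_t\}$ and $\sum_t|r_k(t)|$ are almost surely finite. Therefore, almost surely, $V_k(t)$ converges for every $k$.

Fix a path with these properties. The probability measures $\nu_t$ that place mass $\pi_i(t)$ at $s_i(t)^2$ are supported in $[0,S_\infty^2]$, and all their moments converge. Hence they converge weakly to a probability measure $\nu$. If $y$ is a limit point of $s_i(t)$, every closed neighborhood of $y^2$ has $\nu$-measure at least $\pi_\ast$. Thus $\nu(\{y^2\})\ge\pi_\ast$, which is possible for only finitely many $y$. Since the increments vanish, $s_i(t)$ converges.

By the second Borel--Cantelli lemma, each persistent signed arc is almost surely active infinitely often. Since $R(t)\to0$, the limit is compatible.

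Finally, let $S_m=\max_{t\le m}|s(t)|$. Davis's inequality \cite{davis} states that the expected maximum modulus of a martingale starting at zero is at most a universal constant times the expected square root of its quadratic variation. Combining it with \eqref{eq:finite} and with \eqref{eq:taylor} for $k=1$ gives
\[
\pi_\ast\E S_m^2\le C+C\,\E\Big\{S_m\Big(\sum_t\big(R(t)+\bar R(t)\big)\Big)^{1/2}\Big\}\le C+C(\E S_m^2)^{1/2},
\]
with constants independent of $m$. Hence $\E S_\infty^2<\infty$, and dominated convergence gives convergence in mean square. \hfill$\blacksquare$

\subsubsection*{Proof of Corollary \ref{cor:limits}}

By Theorems \ref{thm:conv} and \ref{thm:load} and Remark \ref{rem:contains}, the limit exists and is compatible. Every signed arc that appears infinitely often is persistent, and by A2 these arcs connect all nodes. A compatible vector is therefore determined by one coordinate, and all its coordinates have the same modulus. Both assertions follow. \hfill$\blacksquare$

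\section{Divergence above the Threshold}

\subsection{Main Results}

For certain weights an update can erase the previous state of a node exactly. Our almost sure result excludes these weights.

\begin{defn}
The pair $(\alpha,\beta)$ is regular if $\min\{\alpha,\beta\}\ne1$ and $\max\{\alpha,\beta\}\notin\{1,1/2,\dots,1/\Delta\}$.
\end{defn}

\begin{thm}\label{thm:div}
Let $n\ge\Delta+3$, and let $b_t\equiv b$ and $d_t\equiv d$ with $b,d\in(0,1)$. Suppose that $(\alpha,\beta)$ is regular and $g>g_c$. Then there is a periodic, sign consistent environment satisfying A1--A3 in which
\begin{equation}\label{eq:div}
\PP\Big(\liminf_{t\to\infty}\frac1t\log|s(t)|>0\Big)=1 .
\end{equation}
This holds for every $s(0)\ne0$ if $g<2$, and for Lebesgue-almost every $s(0)$ if $g\ge2$.
\end{thm}

Together with Theorem \ref{thm:conv}, this gives the exact range of weights.

\begin{cor}
Let $2\le\Delta\le n-3$, let the attention probabilities be constants $b,d\in(0,1)$, and let $(\alpha,\beta)$ be regular. The states converge almost surely, from every initial state and in every environment satisfying A1--A3, if and only if
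\[
\max\{\alpha,\beta\}\le\frac1{1+(\Delta-1)p^\ast}.
\]
\end{cor}

\begin{remark}
Suppose that degrees are unrestricted, so that $\Delta=n-1$, and that $n\ge5$. Apply Theorem \ref{thm:conv} with degree bound $n-1$ and Theorem \ref{thm:div} with degree bound $n-3$. The best bound on $g$ that guarantees almost sure convergence then lies between $1/(1+(n-2)p^\ast)$ and $1/(1+(n-4)p^\ast)$.
\end{remark}

For second moments there are no exceptional weights or network sizes.

\begin{prop}\label{prop:ms}
Let $n\ge\Delta+1$, let the attention probabilities be constants $b,d\in(0,1)$, and let $g>g_c$. Then there are a periodic, sign consistent environment satisfying A1--A3 and an initial state for which $\sup_t\E|s(t)|^2=\infty$.
\end{prop}

\subsection{Supporting Lemmas}

Fix a sign $\varsigma$ whose weight is $g$. Let $X$ be a Bernoulli variable with the law of the attention paid to that sign.

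Suppose that $m$ arcs of sign $\varsigma$ enter a node with state $x$, that each is sampled independently with probability $p$, and that all their tails have state $y$. One update multiplies $x-\varsigma y$ by a variable distributed as
\[
\lambda=1-Y,\qquad Y=gXN,\qquad N\sim\mathrm{Bin}(m,p)\text{ independent of }X .
\]
The first lemma shows that, above the threshold, the second moment of $\lambda$ can exceed both its mean and its third absolute moment. In a long product of such factors, the mean and the third absolute moment are then negligible compared with the variance. The product acts as a small centered noise.

\begin{lem}\label{lem:moments}
Let $g_c<g<2$ and $g\ne1$. There are $m\in\{1,\Delta\}$, $p\in(0,p^\ast]$ and $\rho\in(0,1)$ such that $\theta:=\E\lambda^2\in(0,1)$ and
\[
|\E\lambda|\le\rho\theta,\qquad \E|\lambda|^3\le\rho\theta .
\]
\end{lem}

\begin{proof}
It is enough to arrange that
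\begin{equation}\label{eq:mom}
0<\E\lambda<\E\lambda^2,\qquad \E\lambda^4<\E\lambda^2 .
\end{equation}
Indeed, we then have $\theta^2\le\E\lambda^4<\theta$ and $\E|\lambda|^3\le(\theta\,\E\lambda^4)^{1/2}<\theta$.

If $1<g<2$, take $m=1$ and $p=\min\{p^\ast,1/2\}$. Then $\lambda$ equals $1-g\in(-1,0)$ with a probability in $(0,1/2)$, and equals $1$ otherwise. This gives \eqref{eq:mom}.

If $g_c<g<1$, take $m=\Delta$. Let $N'\sim\mathrm{Bin}(\Delta-1,p)$ and $U=g(1+N')-1$. The identity $k\binom\Delta k=\Delta\binom{\Delta-1}{k-1}$ gives $\E\{Y\psi(Y)\}=\E Y\cdot\E\psi(1+U)$ for every function $\psi$. Since $\lambda^2-\lambda=Y(Y-1)$ and $\lambda^4-\lambda^2=Y(Y-1)^2(Y-2)$, we get
\[
\E\lambda^2-\E\lambda=\E Y\cdot\E U,\qquad
\E\lambda^4-\E\lambda^2=\E Y\cdot(\E U^3-\E U^2).
\]
Now $\E U=g(1+(\Delta-1)p)-1$ is strictly increasing in $p$ and vanishes at some $p_0\in(0,p^\ast)$. At $p=p_0$ we have $\E\lambda=\E\lambda^2>0$ and $U=g(N'-\E N')$. The central moments of the binomial law then give
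\[
\E U^3=g(1-2p_0)\,\E U^2<\E U^2 .
\]
By continuity, \eqref{eq:mom} holds for $p$ slightly larger than $p_0$.
\end{proof}

Next we show that small centered noise can produce growth in three dimensions. For distinct $i,j\in\{1,2,3\}$, define linear maps of $\R^3$ by
\[
Q_{ij}^{\pm}v=(\pm v_j-v_i)e_i .
\]
Let $Q_1,\dots,Q_{12}$ be these twelve maps in any fixed order, and put
\[
P(z)=(I+z_{12}Q_{12})\cdots(I+z_1Q_1),\qquad z\in\R^{12}.
\]
Fix $r_0>0$ so that $\|P(z)-I\|\le1/2$ on the cube $\mathcal Z=[-r_0,r_0]^{12}$.

\begin{lem}\label{lem:drift}
There are a smooth function $f:\R^3\setminus\{0\}\to\R$ and constants $c_0,C_0>0$ with the following properties.
\begin{itemize}
\item[(i)] $\big|f(v)-\log|v|\big|\le1$, and $f(xv)=f(v)+\log x$ for $x>0$.
\item[(ii)] If $\zeta=(\zeta_1,\dots,\zeta_{12})$ has bounded i.i.d.\ coordinates and $|\E\zeta_1|\le1$, then for all $v\ne0$,
\[
\E\big\{f(P(\zeta)v)-f(v);\ \zeta\in\mathcal Z\big\}\ge c_0\E\zeta_1^2-C_0\big(|\E\zeta_1|+\E|\zeta_1|^3\big).
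\]
\end{itemize}
\end{lem}

\begin{proof}
Consider the operator
\[
\mathcal Lf(v)=\frac12\sum_{k=1}^{12}(Q_kv)^{\top}\nabla^2f(v)\,(Q_kv)=\sum_{i=1}^3\big(|v|^2+v_i^2\big)\,\partial_i^2f(v).
\]
Let $q(v)=\sum_iv_i^4/|v|^4$. On the unit sphere,
\[
\mathcal L\log|v|=\sum_i(1+v_i^2)(1-2v_i^2)=2\big(1-q(v)\big).
\]
This is nonnegative and vanishes only at the six points $\pm e_i$. The function $q$ is constant along rays, and $q(e_1+xe_2)=1-2x^2+O(x^4)$. By symmetry, $\mathcal Lq=-8$ at each of the six points.

Set $f(v)=\log|v|-\varepsilon q(v)$ with $0<\varepsilon\le1$. Then (i) holds. On the open subset of the sphere where $\mathcal Lq<0$, we have $\mathcal Lf>0$. On its compact complement, $1-q$ is bounded away from zero. We can therefore fix $\varepsilon$ so small that $\mathcal Lf\ge c_0>0$ on the whole sphere.

For (ii) we may assume $|v|=1$. Let $F(z)=f(P(z)v)-f(v)$ for $z\in\mathcal Z$, and $F(z)=0$ otherwise. Let $F_2$ be the Taylor polynomial of $F$ of degree two at the origin. Uniformly in $v$,
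\[
|F(z)-F_2(z)|\le C\sum_k|z_k|^3\qquad\text{for all }z\in\R^{12}.
\]
On $\mathcal Z$ this is Taylor's theorem. Outside $\mathcal Z$ it follows from $|F_2(z)|\le C(|z|+|z|^2)$ and $|z|>r_0$.

Since $P$ is affine in each coordinate, $\frac12\sum_k\partial_k^2F(0)=\mathcal Lf(v)$. The pure square terms of $F_2(\zeta)$ thus have expectation $\mathcal Lf(v)\,\E\zeta_1^2$. By independence, the expectation of the linear and mixed terms has modulus at most $C|\E\zeta_1|$. This proves (ii).
\end{proof}

To move values around the network we use {\it copying stages}. Such a stage repeats one signed graph for $L$ slots. In this graph every node has in-degree at most one, and no head is also a tail. Its arcs are sampled independently with probability $p$. The {\it exact copy} is the linear map that replaces $s_i$ by $\sigma s_j$ for each signed arc $(j,i,\sigma)$ of the graph, and leaves the other coordinates unchanged.

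\begin{lem}\label{lem:copy}
Let $g<2$. If $J$ is the random matrix of a copying stage and $J^0$ is the exact copy, then $\|J\|,\|J^0\|\le C$ and $\E\|J-J^0\|\le Ce^{-cL}$, with constants independent of $L$.
\end{lem}

\begin{proof}
Tails do not move during the stage. If $(j,i,\sigma)$ has weight $w$ and is active in $k$ slots, then $s_i$ becomes $\sigma s_j+\eta(s_i-\sigma s_j)$, where $\eta=(1-w)^k$. Since $|1-w|<1$, we have $|\eta|\le1$ and
\[
\E|\eta|\le\big(1-p\min\{b,d\}(1-|1-w|)\big)^L .
\]
Both bounds follow.
\end{proof}

For $g\ge2$ copying may fail, but a volume argument is available.

\begin{lem}\label{lem:large}
Let $g\ge2$, $n\ge3$, and let $b,d\in(0,1)$ be constant. There is a periodic, sign consistent environment satisfying A1--A3 in which \eqref{eq:div} holds for almost every $s(0)$.
\end{lem}

\begin{proof}
In slot $t$, let $i\equiv t$ modulo $n$. Use only the arcs $(i+1,i)$ and $(i+2,i)$, with indices modulo $n$. Give them sign $\varsigma$ and sample them independently with probability $p^\ast$. Then A1--A3 hold.

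The absolute determinants of the update matrices are i.i.d.\ copies of $|1-gXN|$ with $N\sim\mathrm{Bin}(2,p^\ast)$. This variable is at least $1$, and is at least $3$ with positive probability. Write $s(t)=\Pi_ts(0)$. By the strong law of large numbers, $\|\Pi_t\|\ge|\det\Pi_t|^{1/n}$ grows exponentially almost surely.

Fix such a path. Let $y_t$ be a unit right singular vector for the largest singular value of $\Pi_t$, so that $|\Pi_ts|\ge\|\Pi_t\|\,|y_t^{\top}s|$. Within any fixed ball, the set where $|y_t^{\top}s|<t^{-2}$ has volume $O(t^{-2})$. By the Borel--Cantelli lemma, $|\Pi_ts|$ grows exponentially for almost every $s$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Proofs of the Main Results}

\subsubsection*{Proof of Theorem \ref{thm:div}}

By Lemma \ref{lem:large} we may assume $g<2$. Fix $m,p,\rho,\theta$ as in Lemma \ref{lem:moments}. The environment depends on two positive integers $T$ and $L$, chosen below. All constants are independent of $T$ and $L$.

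\medskip
\noindent{\it Step 1: the environment.}
Nodes $1,2,3$ store the vector $v=v(s)=(s_1,s_2,s_3)$. Node $4$ generates the noise, and nodes $5,\dots,n$ hold copies. Every arc entering node $4$ has sign $\varsigma$, every arc leaving node $4$ has sign $-\varsigma$, and all other arcs are positive. All arcs are sampled independently with probability $p$.

For distinct $i,j\in\{1,2,3\}$, the operation $O(i,j)$ consists of three stages.
\begin{itemize}
\item[S1.] For $L$ slots, the arcs are $(j,4)$ and $(i,r)$, $5\le r\le n$.
\item[S2.] For $T$ slots, the arcs go to node $4$ from a fixed set of $m$ nodes in $\{i,5,\dots,n\}$. Such a set exists because $n-3\ge\Delta$.
\item[S3.] For $L$ slots, the only arc is $(4,i)$.
\end{itemize}
One period runs through the six ordered pairs $(i,j)$, ending with a pair that has $i=1$. For each pair it performs $O(i,j)$ twice in succession. The period then closes with two further stages.
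\begin{itemize}
\item[S4.] For $L$ slots, the arcs are $(1,r)$, $5\le r\le n$.
\item[S5.] For each $r=4,\dots,n$ in turn, there is one slot whose only arc is $(r,1)$.
\end{itemize}
Let $K$ be the length of the period. The environment is sign consistent and satisfies A1 and A3. In each period, node $4$ is joined in both directions to nodes $1,2,3$, and node $1$ is joined in both directions to nodes $5,\dots,n$. Hence A2 holds. The transition matrices of successive periods are i.i.d.\ copies of a random matrix $\Phi$.

\medskip
\noindent{\it Step 2: exact copies.}
Let $\Phi^0$ be obtained from $\Phi$ by replacing every stage S1, S3 and S4 with its exact copy. We compute its action.

After S1, $s_4=\varsigma v_j$ and $s_r=v_i$ for $r\ge5$. Stage S2 multiplies $s_4-\varsigma v_i$ by a product $\zeta'$ of $T$ independent copies of $\lambda$. Stage S3 then replaces $v_i$ by $-x$, where
\[
x=v_i+\zeta'(v_j-v_i).
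\]
The second run of $O(i,j)$, with an independent factor $\zeta''$, replaces $-x$ by
\[
-\big(-x+\zeta''(v_j+x)\big)=x+\zeta''(-v_j-x).
\]
The two runs thus act on $v$ as $(I+\zeta''Q_{ij}^-)(I+\zeta'Q_{ij}^+)$. After S4 we have $s_4=-\varsigma s_1$ and $s_r=s_1$ for $r\ge5$, so S5 changes nothing. With the corresponding order of the maps $Q_k$, we conclude that
\begin{equation}\label{eq:ideal}
v(\Phi^0s)=P(\zeta)v(s),\qquad |\Phi^0s|\le\sqrt n\,|v(\Phi^0s)|\qquad\text{for all }s\in\R^n .
\end{equation}
Here $\zeta_1,\dots,\zeta_{12}$ are i.i.d. With $h:=\theta^T$, Lemma \ref{lem:moments} gives
\begin{equation}\label{eq:zeta}
\E\zeta_1^2=h,\qquad |\E\zeta_1|\le h\rho^T,\qquad \E|\zeta_1|^3\le h\rho^T .
\end{equation}

\medskip
\noindent{\it Step 3: copying errors.}
A period has $38$ stages. The matrices of S2 and S5 have norm at most $e^{CT}$. Replacing the copying stages one at a time and using Lemma \ref{lem:copy}, we get $\E\|\Phi-\Phi^0\|\le e^{CT-cL}$. Set $L=\ell T$, with the integer $\ell$ fixed so large that this bound is at most $h^4$ for all $T\ge1$. By Markov's inequality,
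\begin{equation}\label{eq:error}
\PP\big(\|\Phi-\Phi^0\|>h^2\big)\le h^2 .
\end{equation}

In every slot, no head is also a tail. Each one-step matrix is therefore triangular after reordering the nodes. Its diagonal entries lie among $1-\alpha$, $1-\beta$ and $1-kg$, $0\le k\le\Delta$, all of which are nonzero by regularity. The one-step matrices thus belong to a finite set of invertible matrices that does not depend on $T$. Since $K\le CT$, there is a constant $C_1$ such that, for every outcome,
\begin{equation}\label{eq:sure}
\big|\log|\Phi s|-\log|s|\big|\le C_1T\qquad\text{for all }s\ne0 .
\end{equation}

\medskip
\noindent{\it Step 4: return to a cone.}
An atypical period may leave $v$ much smaller than the other coordinates. Stage S5 repairs this with a probability that does not depend on $T$. Put
\[
\omega=\min\{\alpha,\beta,1\},\qquad\Gamma=2\sqrt n/\omega,\qquad\mathcal C=\{s\ne0:\ |s|\le\Gamma|v(s)|\}.
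\]
We claim that
\begin{equation}\label{eq:return}
\PP(\Phi s\in\mathcal C)\ge c_1:=p\min\{b,d\}(1-p)^{n-3}\qquad\text{for all }s\ne0 .
\end{equation}
Condition on the state $z$ just before S5, which is nonzero by invertibility. Choose $r\ge4$ with $|z_r|$ maximal among these nodes.

If $|z_r|\le(2/\omega)|v(z)|$, then $z\in\mathcal C$, and it suffices that no arc be sampled during S5. Otherwise, consider the outcome in which $(r,1)$ is active and no other arc is sampled. If $w$ is the weight of this arc, the new first coordinate has modulus at least
\[
w|z_r|-|1-w|\,|z_1|\ge\omega|z_r|-|v(z)|\ge\omega|z_r|/2 .
\]
The other coordinates are unchanged, so the new state lies in $\mathcal C$. In either case the required outcome has probability at least $c_1$. This proves \eqref{eq:return}.

\medskip
\noindent{\it Step 5: positive drift.}
Let $f$ be given by Lemma \ref{lem:drift}. Put $C_2=1+\log\Gamma$ and $H=(C_1+C_2+1)/c_1$, and define, for $s\ne0$,
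\[
\Psi(s)=\begin{cases}f(v(s)),&s\in\mathcal C,\\ \log|s|-HT,&s\notin\mathcal C.\end{cases}
\]
On $\mathcal C$ we have $|\Psi(s)-\log|s||\le C_2$. Together with \eqref{eq:sure}, this gives
\begin{equation}\label{eq:incr}
|\Psi(\Phi s)-\Psi(s)|\le CT\qquad\text{for all }s\ne0 .
\end{equation}

If $s\notin\mathcal C$, then \eqref{eq:sure} and \eqref{eq:return} give
\[
\E\Psi(\Phi s)-\Psi(s)\ge c_1HT-C_1T-C_2\ge1 .
\]

Now let $s\in\mathcal C$. The increment of $\Psi$ is invariant under positive scaling of $s$, so we may assume $|v|=1$, where $v=v(s)$. Consider the event
\[
\mathcal A=\{\zeta\in\mathcal Z\}\cap\{\|\Phi-\Phi^0\|\le h^2\}.
\]
By \eqref{eq:zeta}, \eqref{eq:error} and Markov's inequality,
\[
\PP(\mathcal A^c)\le12r_0^{-3}h\rho^T+h^2 .
\]
On $\mathcal A$ we have $1/2\le|P(\zeta)v|\le3/2$ and $|\Phi s-\Phi^0s|\le\Gamma h^2$. Since $\Gamma\ge2\sqrt n$, it follows from \eqref{eq:ideal} that $\Phi s\in\mathcal C$ once $T$ is large, uniformly in $s$. Since $f$ is smooth, we also have on $\mathcal A$
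\[
|\Psi(\Phi s)-f(P(\zeta)v)|\le Ch^2 .
\]
The difference $f(P(\zeta)v)-f(v)$ is uniformly bounded on $\{\zeta\in\mathcal Z\}$, and the part of this event outside $\mathcal A$ has probability at most $h^2$. Using \eqref{eq:incr} on $\mathcal A^c$, and then Lemma \ref{lem:drift} and \eqref{eq:zeta}, we obtain
\begin{align*}
\E\Psi(\Phi s)-\Psi(s)&\ge\E\big\{f(P(\zeta)v)-f(v);\ \zeta\in\mathcal Z\big\}-Ch^2-CT\,\PP(\mathcal A^c)\\
&\ge h\big(c_0-CT\rho^T-CT\theta^T\big).
\end{align*}
Fix $T$ so large that this is at least $c_0h/2$. Then
\[
\E\Psi(\Phi s)-\Psi(s)\ge\kappa:=\min\{1,c_0h/2\}>0\qquad\text{for every }s\ne0 .
\]

\medskip
\noindent{\it Step 6: conclusion.}
Let $s(0)\ne0$. The process $\Psi(s(kK))$, $k\ge0$, has bounded increments whose conditional means are at least $\kappa$. By the strong law for bounded martingale differences,
\[
\liminf_{k\to\infty}\frac{\Psi(s(kK))}k\ge\kappa\qquad\text{almost surely}.
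\]
We have $\log|s|\ge\Psi(s)-C_2$ for all $s\ne0$. By Step 3, $\log|s(t)|$ changes by a bounded amount within a period. Hence $\liminf_t t^{-1}\log|s(t)|\ge\kappa/K$ almost surely. \hfill$\blacksquare$

\subsubsection*{Proof of Proposition \ref{prop:ms}}

For $g\ge2$, use Lemma \ref{lem:large} and Fatou's lemma. Suppose that $g<2$. Cover $\{2,\dots,n\}$ by sets $I_1,\dots,I_k$ of size $\Delta$. One period performs the following for each $l=1,\dots,k$:
\begin{itemize}
\item a copying stage of $L$ slots with the arcs $(1,r)$, $r\ge2$, of sign $-\varsigma$;
\item one slot with the arcs $(r,1)$, $r\in I_l$, of sign $\varsigma$.
\end{itemize}
All arcs are sampled independently with probability $p^\ast$. The environment is sign consistent and satisfies A1--A3.

Let $\Phi$ be the matrix of one period, and let $\Phi^0$ be its version with exact copies. In $\Phi^0$, each of the $k$ rounds multiplies $s_1$ by an independent copy of $1-2Y$, where $Y=gXN$ and $N\sim\mathrm{Bin}(\Delta,p^\ast)$. Since $\E Y^2=(g/g_c)\E Y$,
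\[
\mu:=\E(1-2Y)^2=1+4(g/g_c-1)\E Y>1 .
\]
Thus $e_1\otimes e_1$ is a left eigenvector of $\E\{\Phi^0\otimes\Phi^0\}$ with eigenvalue $\mu^k>1$. This matrix does not depend on $L$. By Lemma \ref{lem:copy}, $\E\{\Phi\otimes\Phi\}$ converges to it as $L\to\infty$. We may therefore fix $L$ so that $\E\{\Phi\otimes\Phi\}$ has spectral radius greater than one.

If $\Pi$ is the product of $j$ independent period matrices, then $\E\{\Pi\otimes\Pi\}=(\E\{\Phi\otimes\Phi\})^j$. Hence $\sum_i\E|\Pi e_i|^2$ is unbounded in $j$, and one of the vectors $e_i$ is the required initial state. \hfill$\blacksquare$

\section{Conclusions}

Under A1--A3 and constant attention probabilities in $(0,1)$, the state-reversion model converges almost surely for all weights up to $1/(1+(\Delta-1)p^\ast)$. The denominator bounds the expected number of neighbors a node hears, given that it hears a specified one. For $n\ge\Delta+3$ and regular weights, any violation of the bound allows almost sure exponential divergence in some periodic environment. In that setting, the worst-case thresholds for almost sure convergence and for mean-square boundedness coincide.

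Three questions remain. We have not decided almost sure convergence for nonregular weights above the threshold, where updates may be singular. We have not found the exact almost sure threshold for $n=\Delta+1$ and $n=\Delta+2$. Finally, the period and the sampling probability of the divergent environment depend on the weights, so the threshold may be larger when $K$ or $p_\ast$ is prescribed in advance.

\end{document}
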